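# The Exact Price of Normalizing the Queues Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a predictor remembers, for each item of an open-ended stream, only when the item's last $k$ occurrences took place. Madani's queues predictor (Qs) reads a probability off each such record. These probabilities can add up to more than one, so the log-loss that Qs reports need not be achievable. We ask how much more a predictor must lose, on the worst stream, if its outputs add up to at most one. Dividing by the sum costs $\ln\ln d+O(1)$ nats per step on $d$ items, whatever $k$ is. We show that the best possible cost is bounded over all alphabets, and we determine it for every $k\ge2$. It equals $\ln(\rho_k/e)$, where $\rho_k$ is the Perron value of the table of Qs probabilities. For $k=2$ this table is the Hilbert matrix, and the cost is $\ln(\pi/e)\approx0.145$. For large $k$ it is asymptotic to $(\gamma-1)/k$, where $\gamma\approx1.276$ is an explicit integral. The optimum is attained from the queues alone, and no amount of extra memory improves on it. Tracking guarantees for arbitrary streams follow.

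## 1 Introduction

Items in a stream occur at very different rates, and the rates change. A history long enough to estimate a rare item is stale for a frequent one. The Qs predictor of Madani [1] therefore gives each item its own history, the span of its last $k$ occurrences. If that span is $Y$ steps long, the item gets probability $(k-1)/(Y-1)$.

Separate histories have a side effect: the estimates need not fit together. Madani points out that their sum can exceed one, studies how far they can be from a distribution, and scales them down before evaluating them. This raises a question that appears not to have been asked. *How much of the raw performance of Qs can be kept by a predictor whose probabilities are legitimate?*

One might expect the answer to deteriorate with the number of items. It does for the classical recency codes, which keep one time stamp per item and pay an iterated logarithm per symbol [2–4]. We find that a second time stamp removes this dependence. Our results hold for individual streams, with no stochastic assumption.

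- **(Dividing by the sum)** The obvious normalization loses $\ln\ln d+O(1)$ per step in the worst case, at every capacity $k$.
- **(The exact price)** The least achievable loss per step, over all alphabets, is $C_k=\ln(\rho_k/e)$, where $\rho_k$ is a limiting Perron eigenvalue. In particular $C_2=\ln(\pi/e)$.
- **(Large capacities)** $kC_k\to\gamma-1\approx0.276$. A simple average over capacities comes within a factor $O(\ln k)$ of this.
- **(Tracking)** The optimal predictor competes with any changing distribution, at a per-step overhead that is independent of the alphabet. For $k=2$ the overhead is $\ln(2\pi/e)$, and no predictor based on two time stamps per item does better.

Section 2 defines the price, and Section 3 treats division by the sum. Section 4 develops the optimal predictor, Section 5 covers large capacities, and Section 6 covers tracking. Sections 7 and 8 discuss related work and open problems. The longer proofs are in the appendices.

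## 2 Preliminaries: Queues, Losses, and the Price

A stream $o^{(1)},\dots,o^{(T)}$ takes its items from a countable set, and $d$ is the number of distinct items in it. Before seeing $o^{(t)}$, a *predictor* outputs a *semi-distribution* (SD) $W^{(t)}$, that is, nonnegative numbers on the items with sum at most one. For a vector $a$, we write $|a|$ for the sum of its entries.

### 2.1 Queues

Fix a capacity $k\ge2$ and let $m:=k-1$. An item is *mature* at time $t$ if it has occurred at least $k$ times before $t$. If its last $k$ occurrences were at $t_1<\dots<t_k$, its *queue* is
$$c=(c_1,\dots,c_k):=(t_2-t_1,\ \dots,\ t_k-t_{k-1},\ t-t_k).$$
These are the cell counts of [1], listed oldest first. The last cell is still open. Qs assigns the item
$$Q(c):=\frac{k-1}{|c|-1}.$$

### 2.2 Evaluation

Time $t$ is *scored* if $o^{(t)}$ is mature. As in [1], new items thus get a grace period, which here covers at most $kd$ steps. Let $T_s$ be the number of scored times, and let $c^{(t)}$ be the queue of $o^{(t)}$ at time $t$. Define
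$$L_W:=-\sum_{t\text{ scored}}\ln W^{(t)}(o^{(t)}),\qquad L_Q:=-\sum_{t\text{ scored}}\ln Q(c^{(t)}).$$

One can also charge each unscored step the log-loss of the unallocated mass, as [1] does for noise items. After multiplying $W^{(t)}$ by $t/(t+1)$, this adds at most $(kd+1)\ln(T+1)$ to our upper bounds.

**Definition 1.** The *price* $C_k$ is the infimum of the numbers $C$ with the following property. For every $d$, some predictor satisfies $L_W\le L_Q+CT+o(T)$, uniformly over streams on $\{1,\dots,d\}$.

The predictor in this definition may know $d$ and may keep the whole history.

## 3 Dividing by the Sum

Let $H_d:=\sum_{j\le d}1/j$. Consider dividing the Qs values of the mature items by their sum whenever it exceeds one. This is the scaling used in [1], with its small thresholds set to zero.

**Proposition 1.** *For every $k\ge2$, this predictor has $L_W\le L_Q+T\ln H_d$. For $d\ge2$, on the periodic stream $1^k2^k\cdots d^k1^k2^k\cdots$, its loss at every step after the first period exceeds both the Qs loss and $\ln d$ by at least $\ln\frac{H_d-1}{2}$.*

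*Proof.* We count occurrences in a window, as in [1]. If $Y$ is the $j$th smallest queue total, the last $Y$ steps contain $k$ occurrences of each of $j$ items. Hence $Y\ge jk$, and the corresponding Qs value is at most $1/j$. The sum is therefore at most $H_d$.

On the periodic stream, for $1\le j<d$, the item whose run lies $j$ runs back has queue total less than $(j+1)k$. Its Qs value is at least $1/(2j+2)$, so the sum is at least $(H_d-1)/2$. The observed item always has queue total $dk$, so its Qs value is at most $1/d$. ∎

Longer queues thus do not help. The wasted mass sits on items whose burst has ended, and a common scaling factor cannot single those items out.

## 4 The Corrected Queues Predictor

### 4.1 The Qs Table as a Matrix

When an item with queue $c$ occurs, its completed cells change from $(c_1,\dots,c_m)$ to $(c_2,\dots,c_k)$. Let $A_M$ be the matrix indexed by $\{1,\dots,M\}^m$ that has entry $Q(c)$ at each such pair and zero elsewhere. Its Perron eigenvalue increases with $M$, and we call the limit $\rho_k$. For $k=2$ the entries are $1/(c_1+c_2-1)$, so $A_M$ is the Hilbert matrix.

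**Theorem 1.** *For every $k\ge2$,*
$$C_k=\ln(\rho_k/e).$$
*In particular, $C_2=\ln(\pi/e)$. Moreover, there is a positive function $w$ of a single queue such that predicting each mature item in proportion to $w$ gives, on every stream,*
$$L_W\le L_Q+C_kT+kd\ln(2T).$$

This predictor needs neither $d$ nor $T$, and it stores nothing that Qs does not. We describe it next. The proof is in Appendix B.

### 4.2 From an Eigenfunction to Weights

**Lemma 1.** *The number $\Lambda:=\rho_k/m$ is at most $\pi$, with equality for $k=2$. There is a positive function $\varphi$ on $(0,\infty)^m$, homogeneous of degree $-m/2$ and nonincreasing in each coordinate, such that $\varphi(1,\dots,1)=1$ and*
$$\int_0^\infty\frac{\varphi(a_2,\dots,a_m,x)}{|a|+x}\,dx=\Lambda\varphi(a)\qquad\text{for all }a.$$

The proof is in Appendix A. The lemma supplies a probability density for the next gap $x$ given the previous gaps $a$, together with its survival function and hazard:
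$$p(a,x):=\frac{\varphi(a_2,\dots,a_m,x)}{\Lambda\varphi(a)(|a|+x)},\qquad S(a,x):=\int_x^\infty p(a,y)\,dy,\qquad\lambda:=\frac pS.\tag{1}$$

To pass to integer counts, take independent $g_j\sim\mathrm{Gamma}(c_j)$ of unit scale and set $w(c):=\mathbb E\,\lambda(g_1,\dots,g_k)$. The hazard is homogeneous of degree $-1$. Also, $|g|$ is independent of the Dirichlet vector $g/|g|$, and $\mathbb E[1/|g|]=1/(|c|-1)$. Hence
$$w(c)=\frac{\mathbb E\,\lambda(g/|g|)}{|c|-1}.\tag{2}$$
So $w$ is the Qs value times a correction that depends on how the total is split among the cells.

### 4.3 Example: Two Cells

For $k=2$ we have $\varphi(a)=a^{-1/2}$ and $S(a,x)=\frac2\pi\arctan\sqrt{a/x}$. Therefore
$$w(c_1,c_2)=\frac1{c_1+c_2-1}\;\mathbb E\,\frac{\tan\theta}{2\theta},\qquad\sin^2\theta\sim\mathrm{Beta}(c_1,c_2).\tag{3}$$
The correction is large for an item that has just returned after a long absence. It falls to $1/2$ for an item that is long overdue.

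## 5 Large Capacities

### 5.1 The Sharp Constant

**Theorem 2.** *As $k\to\infty$, we have $kC_k\to\gamma-1$, where*
$$\gamma:=-\frac1\pi\int_0^\infty\ln\Big(1-\frac{\sin^2x}{x^2}\Big)dx\approx1.276.$$

For comparison, $2C_2\approx0.289$. The proof is in Appendix C. The lower bound perturbs a Poisson process by a causal filter and optimizes the filter. The upper bound groups gaps into blocks and shows that large fluctuations of the block sums contribute negligibly.

### 5.2 The Averaged Queues Predictor

We have no closed form for $\varphi$ when $k\ge3$, so an explicit alternative is useful. Let $Q_j$ be the capacity-$j$ Qs value computed from the newest $j$ cells. Let $w_2$ be the weight (3) computed from the newest two cells. Put
$$\bar w:=\frac{2w_2+Q_3+\dots+Q_k}{k}.$$

**Theorem 3.** *For $k\ge3$, predicting mature items in proportion to $\bar w$ gives, on every stream,*
$$L_W\le L_Q+\frac{1+\frac12\ln k}{k}\,T+kd\ln(2T).$$

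The reason is that the costs of consecutive capacities telescope (Appendix C.3).

## 6 Tracking Changing Probabilities

Let $P^{(1)},\dots,P^{(T)}$ be any SDs, possibly chosen in hindsight, and let $L_P$ be their loss. We measure their change item by item, counting only increases:
$$v_t(i):=\min\Big\{\ln(eT),\ \ln^+\frac{P^{(t+1)}(i)}{P^{(t)}(i)}\Big\},\qquad V:=\sum_{t<T}\sum_iv_t(i).$$
Here $\ln^+:=\max(\ln,0)$ and $0/0:=1$. Put $R_k:=C_k+\ln\frac k{k-1}$. Then $R_2=\ln(2\pi/e)\approx0.838$, and $kR_k\to\gamma$.

**Corollary 1.** *On every stream, the predictor of Theorem 1 satisfies*
$$L_W\le L_P+R_kT+kV+kd\ln(2eT).$$

For constant $P$, this bounds the long-run redundancy over the empirical entropy by $R_k$ on every finite alphabet. By Proposition 1, division by the sum has no such bound. At capacity two the constant cannot be improved.

**Theorem 4.** *For every $\varepsilon>0$ there is a $d$ with the following property. Suppose a predictor's output depends only on $t$ and on the current two-cell queues of all items. Then for every large $T$ there are a stream on $d$ items and a constant $P$ with*
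$$L_W\ge L_P+\big(\ln(2\pi/e)-\varepsilon\big)T.$$

Both results are proved in Appendix D.

## 7 Related Work

The Qs predictor, and the observation that its outputs need not form an SD, are due to Madani [1]. That paper bounds the number of large outputs and notes that the sum grows harmonically for one-cell queues. It gives no worst-case loss guarantee. The estimator $(k-1)/(Y-1)$ goes back to Haldane [5]. The distance to the $k$th previous occurrence also appears in LRU-K caching [6], and sums of logarithms of $k$-spacings appear in entropy estimation [7].

The closest individual-stream guarantees we know of use only the last occurrence. Interval and move-to-front codes [2–4] spend $H+O(\log(1+H))+O(1)$ bits per symbol at empirical entropy $H$ (see also [8]). Kaplan, Landau and Verbin [9] compare with the sum of the logarithms of recency ranks. They obtain a multiplier $\mu>1$ and an additive $\log\zeta(\mu)$ per symbol, which diverges as $\mu\downarrow1$. Theorem 1 has multiplier one against its $k$-spacing benchmark, and the optimal additive constant. Corollary 1 removes the $\log H$ term.

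Predictors that keep other statistics can have vanishing redundancy on a fixed alphabet, even against piecewise-constant comparators [10]. We do not claim that Corollary 1 is optimal among those. Schneider and Vodrahalli [11] study learners restricted to one common window of recent rounds. Their averaging over restart times is analogous to our averaging over capacities.

The view of minimax log-loss regret as a cost of normalization is Shtarkov's [12]. We also use several classical tools:

- Schur's weight for Hilbert's inequality [13];
- the Poisson form of the multinomial likelihood [14];
- Jentzsch's theorem [15];
- the Markov chain associated with a Perron eigenvector [16], and Abramov's entropy formula [17];
- Szegő's limit theorem and spectral factorization [18].

## 8 Summary and Future Directions

The raw log-loss of Qs is achievable on every stream up to $\ln(\rho_k/e)$ per step, and no smaller constant works for all alphabets. It suffices to correct each item's estimate from its own queue and then normalize.

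Several questions remain. We do not know whether $\rho_3$ has a closed form, or what the price is for a fixed number of items. Our predictors keep a queue for every item seen, so the effect of pruning the map, as in [1], is still to be analyzed. We have not run experiments, and it would be useful to see whether (3) or $\bar w$ helps on bursty real streams.

## A The Eigenfunction: Proof of Lemma 1

We first construct $\varphi$ and a number $\Lambda$, and then show that $\rho_k=m\Lambda$. For $g\in(0,\infty)^n$ with $n\ge m$, put
$$\Pi(g):=\prod_{j=1}^{n-m}\frac1{g_j+\dots+g_{j+m}},\qquad Z_n:=\int_{[0,1]^n}\Pi(g)\,dg.$$
For $F\ge0$ homogeneous of degree $-n$ on $(0,\infty)^n$, write $\oint F$ for its integral over $\{1\le\nu(g)\le e\}$. Here $\nu$ is any positive function that is homogeneous of degree one. By polar coordinates, the value does not depend on $\nu$, and it equals the integral of $F$ over the simplex $|g|=1$.

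### A.1 Existence

Consider the Hilbert space of functions $f$ on $(0,\infty)^m$, homogeneous of degree $-m/2$, with $\|f\|^2:=\oint f^2<\infty$. Define
$$Uf(a):=\int_0^\infty\frac{f(a_2,\dots,a_m,x)}{|a|+x}\,dx.$$
Since $\int_0^\infty\sqrt{u/x}\,(u+x)^{-1}dx=\pi$ and $|a|\ge a_1$, Cauchy–Schwarz gives
$$Uf(a)^2\le\pi\int_0^\infty f(a_2,\dots,a_m,x)^2\frac{\sqrt{x/a_1}}{a_1+x}\,dx.$$
Apply $\oint$ with $\nu=|a|$. On the right, switch to $\nu=a_2+\dots+a_m+x$ and integrate over $a_1$ first. This gives $\|U\|\le\pi$.

For $a,b$ in the simplex, let
$$\kappa_\theta(a,b):=\int_0^\infty\Pi(a,sb)\,s^{m/2-1+\theta}ds.$$
Then $\kappa_0>0$ is the kernel of $U^m$ on the simplex. We claim that $\kappa_\theta$ is square integrable for $|\theta|\le1/8$.

For $m=1$ the simplex is a point, $\kappa_\theta$ is finite, and $\kappa_0=\pi$. For $m\ge2$, write
$$\Pi(a,sb)=\prod_{j=1}^m(\alpha_j+s\beta_j)^{-1},\qquad\alpha_j:=a_j+\dots+a_m,\quad\beta_j:=b_1+\dots+b_j,$$
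so that $\alpha_1=\beta_m=1$. For $1<j<m$ use $\alpha_j+s\beta_j\ge(s\alpha_j\beta_j)^{1/2}$. The product of the two remaining factors is at most $\alpha_m^{-1/4}s^{-3/4}$ for $s\le1$, and at most $\beta_1^{-1/4}s^{-5/4}$ for $s\ge1$. Hence
$$\kappa_\theta(a,b)\le16\,(\alpha_m\beta_1)^{-1/4}\prod_{1<j<m}(\alpha_j\beta_j)^{-1/2}.$$
Integrating the square over $1>\alpha_2>\dots>\alpha_m>0$, smallest variable first, gives a finite value. The same holds for the $\beta_j$. This proves the claim.

Jentzsch's theorem [15] says that an operator with a positive square-integrable kernel has positive spectral radius, and that this radius is a simple eigenvalue with a positive eigenfunction. For $U^m$, call these $\Lambda^m$ and $\varphi$. The positive function $U\varphi$ lies in the same eigenspace, so $U\varphi=\Lambda\varphi$. Thus $\Lambda\le\pi$, with equality if $m=1$.

Choose the version $\varphi(a)=\Lambda^{-m}\int\Pi(a,b)\varphi(b)\,db$. It is homogeneous, nonincreasing and finite almost everywhere, hence finite everywhere. By Tonelli's theorem it satisfies $U\varphi=\Lambda\varphi$ at every point. After scaling to $\varphi(1,\dots,1)=1$, monotonicity and homogeneity give
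$$(\max_ja_j)^{-m/2}\le\varphi(a)\le(\min_ja_j)^{-m/2}.\tag{4}$$

### A.2 The Growth Rate of $Z_n$

**Lemma 2.** $Z_n^{1/n}\to\Lambda$.

*Proof.* The limit exists because $Z_{n+n'}\ge k^{-m}Z_nZ_{n'}$. Since $\varphi\ge1$ on the unit cube,
$$Z_n\le\int_{[0,1]^m}U^{n-m}\varphi=\Lambda^{n-m}\int_{[0,1]^m}\varphi=O(\Lambda^n).$$

For the converse, let $a^*$ denote $a$ reversed, and put $\varphi^*(a):=\varphi(a^*)$. Substituting $1/s$ for $s$ shows that $\kappa_\theta(a,b)=\kappa_{-\theta}(b^*,a^*)$. In particular, $\varphi^*$ is a left eigenfunction of $\kappa_0$.

Draw $a^0$ with density proportional to $\varphi^*\varphi$ on $\{1\le|a|\le e\}$. Given $a^l=a$, draw $a^{l+1}=b$ with density $\Lambda^{-m}\Pi(a,b)\varphi(b)/\varphi(a)$. The shapes $a^l/|a^l|$ form a stationary Markov chain with a positive transition density. The increments $X_l:=\ln(|a^{l+1}|/|a^l|)$ are therefore stationary and ergodic. Moreover, $\mathbb Ee^{\theta X_l}$ is proportional to $\iint\varphi^*\kappa_\theta\varphi$, which is finite and even in $\theta$ near zero. So $X_l$ is integrable with mean zero.

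Let $g=(a^0,\dots,a^r)$ and $n=m(r+1)$, and fix $\varepsilon>0$. With probability tending to one, two things hold. By the ergodic theorem, all $|a^l|$ lie in $[e^{-\varepsilon n},e^{\varepsilon n}]$. By stationarity, $\varphi^*$ at the first shape and $\varphi$ at the last shape are at most $e^{\varepsilon n}$. On this event the density of $g$ is
$$\text{const}\cdot\Lambda^{-n}\varphi^*(a^0)\Pi(g)\varphi(a^r)\le\text{const}\cdot\Lambda^{-n}e^{(2+m/2)\varepsilon n}\,\Pi(g).$$
The integral of $\Pi$ over $[0,e^{\varepsilon n}]^n$ is $e^{m\varepsilon n}Z_n$. Thus $Z_n\ge\text{const}\cdot\Lambda^ne^{-(2+3m/2)\varepsilon n}$ for all large multiples $n$ of $m$. ∎

### A.3 Back to Integer Counts

Let $A'_M$ be $A_M$ with $Q(c)$ replaced by the smaller value $m/(|c|+1)$. The next lemma completes the proof of Lemma 1.

**Lemma 3.** *The Perron eigenvalues of $A_M$ and of $A'_M$ both tend to $m\Lambda$.*

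*Proof.* The Perron eigenvalue of $A_M$ is the exponential growth rate of
$$\sum_{c\in\{1,\dots,M\}^n}\ \prod_{j=1}^{n-m}Q(c_j,\dots,c_{j+m}).$$
Since $k/2\ge1$, each term is at most $m^{n-m}\Pi(c_1-\frac12,\dots,c_n-\frac12)$. The function $\Pi$ is log-convex, hence convex, so its value at the center of a unit cube is at most its integral over that cube. The sum is thus at most $m^{n-m}M^mZ_n$, and the eigenvalue is at most $m\Lambda$.

Now let $Z_n(M):=\sum_c\prod_j(c_j+\dots+c_{j+m}+1)^{-1}$, over the same range. Cutting a long sequence into pieces of length $n$ shows that the Perron eigenvalue of $A'_M$ is at least $m\,[(kM+1)^{-m}Z_n(M)]^{1/n}$. By Fatou's lemma for Riemann sums, $\liminf_MM^{-m}Z_n(M)\ge Z_n$. Let $M\to\infty$ and then $n\to\infty$. ∎

## B The Exact Price: Proof of Theorem 1

### B.1 The Upper Bound

For any positive weights $w$, define the *cost* of item $i$ by
$$K_i(w):=\sum_{t:\ i\text{ mature}}w_t(i)\ -\sum_{t\text{ scored}:\ o^{(t)}=i}\ln w_t(i),$$
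where $w_t(i)$ is the weight of the item's queue at time $t$. Apply $\ln x\le x-1$ to the normalizing sum at each scored time. Weights at unscored times are nonnegative, so
$$L_W\le\sum_iK_i(w)-T_s.\tag{5}$$

Now take the weights (2). By (1) and (4),
$$\varphi(a)S(a,x)\ge\frac1\Lambda\int_x^\infty(|a|+y)^{-m/2-1}dy=\frac2{\rho_k}(|a|+x)^{-m/2}.\tag{6}$$
Together, (4) and (6) show that all logarithms below are integrable.

**Lemma 4.** *For independent $g_j\sim\mathrm{Gamma}(c_j)$,*
$$\sum_{s=1}^{c_k}w(c_1,\dots,c_m,s)=-\mathbb E\ln S(g),\qquad-\ln w(c)\le\ln(|c|-1)-\mathbb E\ln\big(|g|\lambda(g)\big).$$

*Proof.* The $\mathrm{Gamma}(s)$ densities at $x$, summed over $1\le s\le c_k$, give $\Pr(g_k>x)$. So the first sum equals $\mathbb E\int_0^{g_k}\lambda(g_1,\dots,g_m,x)\,dx=-\mathbb E\ln S(g)$. In particular, $w$ is finite. The second claim is Jensen's inequality applied to the numerator of (2), using $\lambda(g/|g|)=|g|\lambda(g)$. ∎

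Add the two statements and use $\lambda S=p$. A gap that ends in a scored occurrence with queue $c$ then contributes to $K_i$ at most
$$\ln(|c|-1)-\mathbb E\ln\big(|g|\,p(g)\big)=-\ln Q(c)+\ln\rho_k+\mathbb E\ln\varphi(g_1,\dots,g_m)-\mathbb E\ln\varphi(g_2,\dots,g_k).$$

The last two terms telescope along the item's gaps. Let $a$ and $b$ be the Gamma vectors of its first $m$ and last $m$ completed gaps. Let $x$ be the Gamma variable of the stretch from its last occurrence to time $T$, with $x=0$ if that stretch is empty. By Lemma 4, the stretch contributes $-\mathbb E\ln S(b,x)$. By (4) and (6), the terms left over total
$$\mathbb E\ln\varphi(a)-\mathbb E\ln\big(\varphi(b)S(b,x)\big)\le-\frac m2\,\mathbb E\ln\min_ja_j+\ln\frac{\rho_k}2+\frac m2\,\mathbb E\ln(|b|+x).$$

The variable $\min_ja_j$ stochastically dominates an exponential of rate $m$, so $-\mathbb E\ln\min_ja_j\le\ln(2m)$. Also $\mathbb E(|b|+x)\le T$, $\rho_k\le\pi m$ and $m\le T$. The right side is therefore at most $k\ln(2T)$. We have shown that
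$$K_i(w)\le\sum_{t\text{ scored}:\ o^{(t)}=i}\big(\ln\rho_k-\ln Q(c^{(t)})\big)+k\ln(2T).\tag{7}$$

By (5), $L_W\le L_Q+T_s\ln(\rho_k/e)+kd\ln(2T)$. On a constant stream $L_W=L_Q=0$, which forces $\rho_k\ge e$. So $T_s$ may be replaced by $T$.

### B.2 The Lower Bound

Fix $M$. Let $\rho'$ and $u$ be the Perron eigenvalue and right eigenvector of $A'_M$. The transition probabilities $A'_M(a,a')u(a')/(\rho'u(a))$ define a stationary Markov sequence of gaps in $\{1,\dots,M\}$. If $h$ is its entropy rate and $Y$ is the sum of $k$ consecutive gaps, then
$$h-\mathbb E\ln\frac{Y+1}m=\ln\rho'.\tag{8}$$

Let $\mu$ be the mean gap. Consider the stationary binary process, indexed by *rounds*, whose ones (*firings*) are separated by these gaps. It fires at rate $1/\mu$. By Abramov's formula [17], its entropy rate is $h/\mu$.

Give each of $d$ items an independent copy of this process, and put $b:=d/\mu$. Start the stream with $k$ passes through $1,\dots,d$, so that all later times are scored. Then, for each of $F$ rounds, list the items that fire in uniformly random order. The length $T$ is at most $kd+dF$, and $\mathbb ET=kd+bF$.

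*The loss of any predictor.* The stream and the round sizes together determine all firings and orders. A round size $B$ has at most $d+1$ values, and $\mathbb E\ln B!\ge b\ln b-b$ by Jensen's inequality. So the stream has entropy at least $F(bh+b\ln b-b-\ln(d+1))$.

The numbers $e^{-L_W}$ sum to at most one over the continuations of each fixed length, and there are at most $dF+1$ lengths. By Gibbs' inequality,
$$\mathbb EL_W\ge F\big(bh+b\ln b-b-\ln(d+1)\big)-\ln(dF+1).$$

*The loss of Qs.* The first $k$ firings of each item cost $O(\ln F)$ in total. Consider a later firing whose $k$th predecessor came $Y$ rounds earlier. Its queue total is at most the number of firings in those $Y+1$ rounds. Given the item's own process, that number has mean at most $(Y+1)(b+1)$. By Jensen's inequality and stationarity,
$$\mathbb EL_Q\le bF\Big(\mathbb E\ln\frac{Y+1}m+\ln(b+1)\Big)+o(F).$$

Subtract, use (8), and let $F\to\infty$. Every $C$ allowed by Definition 1 satisfies
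$$C\ge\ln\rho'-1-\ln(1+1/b)-\frac{\ln(d+1)}b.$$
Let $d\to\infty$ and then $M\to\infty$. Lemma 3 gives $C_k\ge\ln(\rho_k/e)$. ∎

## C Further Material on Large Capacities

By Theorem 1, $R_k=\ln(k\Lambda/e)$. Theorem 2 is equivalent to $kR_k\to\gamma$.

### C.1 The Lower Bound in Theorem 2

Let $f$ be continuous with compact support on $[0,\infty)$, and zero on the negative axis. Let $E_j$, $j\in\mathbb Z$, be independent unit exponentials. Put
$$z_j:=\frac1k\sum_{l\ge1}f(l/k)(E_{j-l}-1),\qquad g_j:=E_je^{z_j},\qquad\bar g:=\frac{g_1+\dots+g_k}k.$$
Given the past, $g_k$ is exponential with differential entropy $1+z_k$. Gibbs' inequality gives $-\mathbb E\ln p(g_1,\dots,g_k)\ge1$. By (1) and stationarity, the left side is $\ln\Lambda+\mathbb E\ln(k\bar g)$. Hence, for large $k$,
$$R_k\ge-\mathbb E\ln\bar g=\mathbb E[\bar g-1-\ln\bar g]-(\mathbb Ee^{z_1}-1).\tag{9}$$

Norms in this subsection are in $L^2(\mathbb R)$. The moment generating function of the exponential gives $k(\mathbb Ee^{z_1}-1)\to\|f\|^2/2$. Next,
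$$\sqrt k(\bar g-1)=\frac1{\sqrt k}\sum_{j=1}^k(E_j-1+z_j)+\frac1{\sqrt k}\sum_{j=1}^k(E_j-1)z_j+\frac1{\sqrt k}\sum_{j=1}^kE_j(e^{z_j}-1-z_j).$$
The second term has orthogonal summands and second moment $O(1/k)$. The third is nonnegative with mean $O(k^{-1/2})$. The first is a linear combination of the $E_j-1$ with coefficients $O(k^{-1/2})$. It converges in law to a centered normal with variance $\|h\|^2$, where $h:=\chi+\chi*f$ and $\chi$ is the indicator of $[0,1]$. Fatou's lemma in (9) yields
$$\liminf_kkR_k\ge\tfrac12\big(\|h\|^2-\|f\|^2\big).\tag{10}$$
By continuity, (10) holds for every $f\in L^2(0,\infty)$.

It remains to choose $f$. Let $\Delta(x):=\max(1-|x|,0)$, whose Fourier transform is $\hat\Delta=|\hat\chi|^2$. For $0<\alpha<1$ put
$$u:=\sum_{n\ge1}\frac{\alpha^n\Delta^{*n}}n,\qquad f:=\sum_{n\ge1}\frac{(u\mathbf 1_{x>0})^{*n}}{n!}.$$
Both functions are bounded and integrable. The function $u$ is even and continuous, and $f$ is continuous on $(0,\infty)$ with $f(0+)=u(0)$.

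We have $|1+\hat f|^2=e^{\hat u}=1/(1-\alpha\hat\Delta)$, that is, $|1+\hat f|^2-1=\alpha|\hat h|^2$. Inverting the transform gives, for $x>0$,
$$f(x)+\int f(y)f(x+y)\,dy=\alpha\int h(y)h(x+y)\,dy.$$
Let $x\downarrow0$. Then
$$\|h\|^2-\|f\|^2\ge u(0)=-\frac2\pi\int_0^\infty\ln\Big(1-\alpha\frac{\sin^2x}{x^2}\Big)dx.$$
Letting $\alpha\uparrow1$ in (10) gives $\liminf_kkR_k\ge\gamma$.

### C.2 The Upper Bound in Theorem 2

**Step 1: blocks.** Fix $N\ge2$. Write $k=n_1+\dots+n_N$, with each $n_i$ equal to $\lfloor k/N\rfloor$ or $\lceil k/N\rceil$, and extend the $n_i$ periodically. Place $n=rk$ gaps on a cycle. Let $\Pi^\circ$ be the product of the reciprocal sums of all $n$ cyclic windows of length $k$. Then $\Pi\le(k\max_jg_j)^m\Pi^\circ$. Splitting the unit cube into the shells $e^{-l-1}<\max_jg_j\le e^{-l}$ gives $Z_n\le2k^m\oint\Pi^\circ$.

Cut the cycle into $\ell=rN$ blocks of sizes $n_1,n_2,\dots$, with sums $Y_1,\dots,Y_\ell$. With cyclic indices, put
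$$\Pi':=\prod_{i=1}^\ell(Y_i+\dots+Y_{i+N-1})^{-n_i}.$$
The geometric mean of $k$ consecutive rotations of $\Pi'$ is $\Pi^\circ$. So Hölder's inequality gives $\oint\Pi^\circ\le\oint\Pi'$.

Integrating within the blocks replaces $dg$ by $\prod_iY_i^{n_i-1}dY_i/\Gamma(n_i)$. Substitute $Y_i=n_ie^{x_i}$, and use homogeneity to set $x_1=0$:
$$(k/e)^n\oint\Pi'=\prod_{i=1}^\ell\frac{n_i^{n_i}e^{-n_i}}{\Gamma(n_i)}\int\exp\Big(-\sum_in_iJ_i\Big)dx_2\cdots dx_\ell,$$
where
$$J_i:=\ln\Big(\sum_{j=i}^{i+N-1}\frac{n_j}ke^{x_j}\Big)-\sum_{j=i}^{i+N-1}\frac{n_j}kx_j.$$
By Stirling's bound, the $i$th prefactor is at most $\sqrt{n_i/2\pi}$.

**Step 2: rescaling.** Let $\sigma_i^2$ be the variance of $x_i,\dots,x_{i+N-1}$ under uniform weights, and fix $0<\varepsilon<1$. The function $J_i$ is unchanged by a common shift of its arguments, and $n_j/k\to1/N$. By Taylor's theorem there is an $\eta>0$ such that, for all large $k$, $J_i\ge(1-\varepsilon)\sigma_i^2/2$ whenever $\sigma_i\le\eta$. Since $J_i$ is convex and vanishes at zero,
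$$J_i\ge\tfrac12(1-\varepsilon)\min(\sigma_i^2,\eta\sigma_i)\quad\text{everywhere.}$$
Rescale $x$ by $s:=\sqrt{(1-\varepsilon)\lfloor k/N\rfloor}$ and put $\tau:=\eta s$. We get
$$(k/e)^nZ_n\le2k^ms\Big(\frac{\lceil k/N\rceil}{s^2}\Big)^{\ell/2}I_\ell,\qquad I_\ell:=(2\pi)^{-\ell/2}\int\prod_{i=1}^\ell e^{-\min(\sigma_i^2,\tau\sigma_i)/2}\,dx.\tag{11}$$

**Step 3: comparison with a Gaussian.** Implied constants in this step depend only on $N$. Use the variables $y_i:=x_{i+1}-x_i$ for $1\le i<\ell$, and note that $\sigma_i\ge|y_i|/\sqrt{2N}$. For $\tau\ge2$,
$$e^{-\min(\sigma^2,\tau\sigma)/2}\le e^{-\sigma^2/2}+\delta e^{-\sigma}\le3e^{-\sigma},\qquad\delta:=e^{-\tau(\tau/2-1)}.$$

Bound the factor $i=\ell$ by one, and the other factors whose windows wrap around the cycle by $3e^{-\sigma_i}$. Apply the first inequality to all remaining factors and expand the product. Each term is indexed by the set $D$ of indices that carry $e^{-\sigma_i}$. Bound those factors by $e^{-|y_i|/\sqrt{2N}}$.

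Let $B_D$ be the matrix of the quadratic form $\sum_{i<\ell,\,i\notin D}\sigma_i^2$ when $y_i=0$ for $i\in D$. Its eigenvalues lie between $1/(2N)$ and $O(1)$. The form is nonnegative for any fixed $(y_i)_{i\in D}$, so the Gaussian integral over the other variables is at most $(2\pi)^{\ell/2}(\det B_D)^{-1/2}$. Integrating over $(y_i)_{i\in D}$ then costs a factor $e^{O(|D|)}$.

Let $B$ be the Toeplitz matrix of order $\ell-1$ that represents $\sum_{i\in\mathbb Z}\sigma_i^2$ in the variables $y$. Its symbol is the positive trigonometric polynomial
$$q(\theta)=\frac{1-\Phi_N(\theta)}{|1-e^{\mathrm i\theta}|^2},\qquad\Phi_N(\theta):=\frac{\sin^2(N\theta/2)}{N^2\sin^2(\theta/2)}.$$
The matrices $B$ and $B_D$ agree on the indices farther than $N$ from $D$ and from both ends. Both have spectrum in a fixed compact subinterval of $(0,\infty)$. By Cauchy interlacing, $\ln\det B_D\ge\ln\det B-O(|D|+1)$.

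Szegő's theorem [18] states that $\ell^{-1}\ln\det B\to\frac1{2\pi}\int_{-\pi}^\pi\ln q$. Since $\int_{-\pi}^\pi\ln|1-e^{\mathrm i\theta}|\,d\theta=0$, this limit is $-2\gamma_N$, where
$$\gamma_N:=-\frac1{2\pi}\int_0^\pi\ln\big(1-\Phi_N(\theta)\big)\,d\theta.$$
Summing over $D$ contributes a factor $O(1)(1+O(\delta))^\ell$. Hence $\limsup_\ell\ell^{-1}\ln I_\ell\le\gamma_N+O(\delta)$.

**Step 4: limits.** By Lemma 2, (11) and $n=\ell k/N$,
$$kR_k\le N\Big(\gamma_N+O(\delta)+\tfrac12\ln\frac{\lceil k/N\rceil}{s^2}\Big).$$
Let $k\to\infty$, so that $\delta\to0$, and then let $\varepsilon\to0$. This gives
$$\limsup_kkR_k\le N\gamma_N=-\frac1\pi\int_0^{N\pi/2}\ln\Big(1-\frac{\sin^2x}{N^2\sin^2(x/N)}\Big)dx.$$
The ratio inside the logarithm is at most $\cos^2(x/2)$ for $x\le2$, and at most $\pi^2/(4x^2)$ for $x\ge2$. Dominated convergence gives $N\gamma_N\to\gamma$. ∎

### C.3 Proof of Theorem 3

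Let $\psi$ be the digamma function. For $Y\ge2$ we use the standard bounds
$$\ln(Y-1)\le\psi(Y)\le\ln(Y-1)+\frac1{2(Y-1)},\qquad\psi(Y)\le\ln Y.$$
Fix an item with completed gaps $c_1,\dots,c_n$, where $n\ge m$. It has $n':=n-m$ scored occurrences. Put $Y_j(r):=c_{r-j+1}+\dots+c_r$ and $\Psi_j:=\sum_r\psi(Y_j(r))$. Sums over $r$ run from $k$ to $n$.

Apply (7) at capacity two, starting from the gap $c_{k-1}$:
$$K_i(w_2)\le\Psi_2+n'\ln\pi+2\ln(2T).$$
For $j\ge3$, the values $Q_j$ during gap $r$ add up to exactly $(j-1)[\psi(Y_j(r))-\psi(Y_{j-1}(r-1))]$. Summing over the gaps, including the final open one, gives
$$K_i(Q_j)\le(j-1)(\Psi_j-\Psi_{j-1})+\sum_r\ln\frac{Y_j(r)-1}{j-1}+(j-1)\ln T.$$

For $j<k$, bound $\sum_r\ln(Y_j(r)-1)$ by $\Psi_j$. In $2K_i(w_2)+\sum_{j\ge3}K_i(Q_j)$, the $\Psi$ terms then telescope to $m\Psi_k$. Since $Y_k(r)-1\ge m$, this is at most $m\sum_r\ln(Y_k(r)-1)+n'/2$. The cost is convex in the weights, so
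$$K_i(\bar w)\le\sum_r\ln(Y_k(r)-1)+\frac{n'}k\Big(2\ln\pi+\frac12-\ln m!\Big)+k\ln(2T).$$
By (5), the excess over $L_Q$ per scored step, apart from the last term, is at most $(k\ln m-k+2\ln\pi+\frac12-\ln m!)/k$. Since $m!\ge\sqrt{2\pi m}\,(m/e)^m$, this is at most $(0.88+\frac12\ln m)/k$. ∎

## D Further Material on Tracking

### D.1 Proof of Corollary 1

Assume $L_P<\infty$. Consider a scored occurrence of item $i$ at time $t$, with queue total $Y$. Let $I:=\{t-Y+1,\dots,t\}$ and $v:=\sum_{s\in I,\,s<t}v_s(i)$. We claim that
$$\ln\frac{YP^{(t)}(i)}k\le v-1+\frac1k\sum_{s\in I}P^{(s)}(i).$$
If $v\ge\ln(eT)$, this holds because $Y\le T$. Otherwise no term of $v$ is truncated, so $P^{(s)}(i)\ge e^{-v}P^{(t)}(i)$ on $I$. The claim then follows from $\ln x\le x-1$.

Each time $s$ lies in at most $k$ such intervals of a given item. So the right sides sum to at most $kV-T_s+T\le k(V+d)$. Since $-\ln Q\le\ln(Y/k)+\ln\frac k{k-1}$,
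$$L_Q\le L_P+T\ln\frac k{k-1}+k(V+d).$$
Now apply Theorem 1. ∎

### D.2 Proof of Theorem 4

By Lemma 3, the Perron eigenvalue of the symmetric matrix $(1/(a+b))_{a,b\le M}$ tends to $\pi$. Use its Perron chain as in (8), followed by a rational approximation. This gives a positive, symmetric, rational distribution $\mu$ on $\{1,\dots,M\}^2$ whose conditional entropy satisfies
$$H(b\mid a)-\mathbb E\ln(a+b)\ge\ln\pi-\varepsilon/2.$$

Take a large integer $J$ such that all $J\mu(a,b)$ are integers. For each $(a,b)$ and each $0\le s<a+b$, create $J\mu(a,b)$ schedules that fire in the rounds congruent to $s$ or $s+a$ modulo $a+b$. Exactly $2J$ schedules fire in each round. Assign the schedules to items by a uniformly random bijection, and list each round's firing items in uniformly random order.

Let $P$ give probability $1/(J(a+b))$ to each item of type $(a,b)$. This is a distribution, and its loss per round is $2J\,\mathbb E\ln(J(a+b))$.

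Fix a round after the first $2M$, so that all items are mature. Say that an item is in state $(a,x)$ if its last completed gap was $a$ rounds and it last fired $x$ rounds ago. Exactly $2J\sum_{b\ge x}\mu(a,b)$ items are in this state, and exactly $2J\mu(a,x)$ of them fire now.

Condition on all states, and on the positions within their rounds of every item's last two occurrences. These data determine the queues at the start of the round. Given the states, the positions are independent of the bijection. By symmetry, the firing subsets of the different states are therefore independent and uniform. For each $a$, the product over $x$ of the numbers of such subsets is a multinomial coefficient. So the round has conditional entropy
$$\ln(2J)!+\sum_a\ln\frac{\big(2J\sum_b\mu(a,b)\big)!}{\prod_b\big(2J\mu(a,b)\big)!}=2J\big(\ln(2J)-1+H(b\mid a)\big)-o(J).$$

The predictor's outputs during the round depend only on the conditioned data and on the earlier items of the round. Its expected loss is thus at least this entropy. The expected excess over $P$, per step, is at least
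$$\ln2-1+H(b\mid a)-\mathbb E\ln(a+b)-o(1)>\ln(2\pi/e)-\varepsilon$$
once $J$ is large. In the initial rounds and in a final partial round, $P$ has bounded loss and the predictor has nonnegative loss. So for every large $T$, some realization satisfies the stated inequality. ∎
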